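# Causal Identification without Strict Positivity: A Complete Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The completeness theorems of causal identification assume that every joint configuration of the observed variables has positive probability. Under weaker positivity assumptions, the known identification procedures are sound, but finding a complete one has remained open. We give one for every list of assumptions of the form $P(\mathbf a\mid\mathbf b)>0$ in which $\mathbf B$ precedes $\mathbf A$ in a common causal order. This class contains back-door overlap, sequential positivity, and positivity of any family of margins. An effect is identifiable if and only if the diagram contains no *overlap hedge*, a structure in which observed variables without guaranteed overlap play the role of hidden confounders. A polynomial-time algorithm returns either such a structure or an identification formula that remains valid in the presence of zeros. When the overlap is bounded away from zero, the same criterion decides whether uniformly consistent estimation is possible.

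## 1 Introduction

Predicting the result of an intervention from observational data takes two kinds of assumption. One concerns structure, and is usually encoded in a causal diagram (Pearl, 2009). The other concerns coverage: the configurations on which the prediction relies must occur in the data.

For structure there is a complete theory. The ID algorithm decides in polynomial time whether an effect is determined by the diagram and the observational distribution (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2008). This theory handles coverage by assuming *strict positivity*, that is, $P(\mathbf v)>0$ for every configuration $\mathbf v$. A single contraindication or deterministic relation violates that assumption, and it cannot simply be dropped (Kivva et al., 2022).

Hwang et al. (2024) derived weaker conditions under which identification formulas remain valid. Chen and Darwiche (2024a,b) made positivity constraints an input to the identification problem and gave sound tests for it. When these procedures fail, one cannot in general conclude that the effect is unidentifiable. To our knowledge no complete criterion was known, even when the only assumption is that one given margin of $P$ is positive.

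We prove a **complete graphical criterion** for all diagrams, all sets of treatments and outcomes, and all overlap assumptions that respect a causal order. The criterion replaces confounded components with a coarser notion. Two variables are linked if they share a hidden cause, or if their equations share an observed variable that an overlap statement does not cover.

Necessity follows from a parity construction that satisfies all of the overlap statements at once. Sufficiency follows from a matching theorem: the inputs that the relevant mechanisms receive under the intervention, hidden inputs included, also occur without it. Each factor of the effect can then be evaluated at a point in the support of $P$, with different points for different factors.

**Paper Outline.** Sec. 1.1 fixes notation. Sec. 2 defines overlap hedges and shows that they prevent identification. Sec. 3 shows that nothing else does, and gives the algorithm. Sec. 4 treats stability and estimation. Sec. 5 discusses the choice of assumptions and the limits of the results, and Sec. 6 concludes.

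### 1.1 Preliminaries

A causal diagram $\mathcal G$ on vertices $\mathbf V$ has acyclic directed edges and bi-directed edges. We fix a topological order $\prec$. The *family* of a set $\mathbf S$ is $Fa(\mathbf S)=\mathbf S\cup Pa(\mathbf S)$, where parents are always taken in the whole of $\mathcal G$. The *$c$-components* of $\mathbf T\subseteq\mathbf V$ are its connected components under the bi-directed edges inside $\mathbf T$.

A structural causal model (SCM) on $\mathcal G$ gives each $V\in\mathbf V$ a finite state space $\Omega_V$ and an equation $V=f_V(Pa(V),\mathbf U_V)$. The exogenous variables $\mathbf U$ are independent, and $\mathbf U_V$ meets $\mathbf U_{V'}$ for $V\ne V'$ only if $V\leftrightarrow V'$. We take each exogenous variable to have finitely many values, all of positive probability, which loses no generality (Rosset et al., 2018). We write $P$ for the observational distribution and $P_{\mathbf x}$ for the distribution under $do(\mathbf X=\mathbf x)$.

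The target is $P_{\mathbf x}(\mathbf y)$, for disjoint $\mathbf X,\mathbf Y\subseteq\mathbf V$. Let $\mathbf D$ consist of $\mathbf Y$ and its ancestors in the diagram with $\mathbf X$ deleted. Following Tian and Pearl (2002), define
$$Q[\mathbf T](\mathbf v)=\Pr\{f_V(pa_V,\mathbf U_V)=v\ \text{ for all }V\in\mathbf T\},$$
where $v$ and $pa_V$ are read from $\mathbf v$. The following standard facts require no positivity.

- **(Q1)** $Q[\mathbf V]=P$. The function $Q[\mathbf T]$ depends only on $Fa(\mathbf T)$, and $Q[\mathbf S]\ge Q[\mathbf T]$ for $\mathbf S\subseteq\mathbf T$.
- **(Q2)** $Q[\mathbf S\cup\mathbf S']=Q[\mathbf S]\,Q[\mathbf S']$ for disjoint sets with no bi-directed edge between them.
- **(Q3)** $Q[\mathbf T\setminus A]=\sum_a Q[\mathbf T]$ if $A\in\mathbf T$ has no child in $\mathbf T$.
- **(Q4)** $P_{\mathbf x}(\mathbf y)=\sum_{\mathbf d\setminus\mathbf y}Q[\mathbf D](\mathbf d,\mathbf x)$.

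For $Z\in\mathbf T$, let $\mathbf T_{\preceq Z}$ and $\mathbf T_{\prec Z}$ be the corresponding prefixes of $\mathbf T$. Their $Q$-functions are marginals of $Q[\mathbf T]$, by (Q3). If $Q[\mathbf T](\mathbf v)>0$ and $\mathbf H$ is a $c$-component of $\mathbf T$, then (Q2) and telescoping give Tian and Pearl's identity
$$Q[\mathbf H](\mathbf v)=\prod_{Z\in\mathbf H}r_{\mathbf T}(Z;\mathbf v),\qquad r_{\mathbf T}(Z;\mathbf v):=\frac{Q[\mathbf T_{\preceq Z}](\mathbf v)}{Q[\mathbf T_{\prec Z}](\mathbf v)}.\tag{1}$$
Proofs of our results appear in Appendix B.

## 2 Why does identification fail without positivity?

We begin with the assumptions that may replace strict positivity.

**Definition 1 (Overlap assumption).** An *overlap statement* $(A\mid\mathbf B)$ consists of a vertex $A$ and a set $\mathbf B$ of vertices that precede it. A distribution $P$ satisfies the statement if $P(a,\mathbf b)>0$ for every $a\in\Omega_A$ and every $\mathbf b$ with $P(\mathbf b)>0$. An *overlap assumption* $\Phi$ is a list of such statements. A vertex may have several statements or none.

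A joint condition $P(a_1,\dots,a_k\mid\mathbf b)>0$ with $\mathbf B\prec A_1\prec\dots\prec A_k$ is equivalent to the list of statements $(A_i\mid\mathbf B\cup\{A_1,\dots,A_{i-1}\})$. Taking $\mathbf B=\emptyset$ expresses the positivity of any margin, including strict positivity. Back-door overlap (Rosenbaum and Rubin, 1983) and sequential positivity (Robins, 1986) are also of this form.

**Definition 2 (Identifiability).** The effect of $\mathbf X$ on $\mathbf Y$ is *$\Phi$-identifiable* if any two SCMs on $\mathcal G$ with the same observational distribution $P$, where $P$ satisfies $\Phi$, agree on $P_{\mathbf x}(\mathbf y)$ for all $\mathbf x,\mathbf y$.

**Example 1.** Consider $X\to Y$ with an observed confounder $X\leftarrow Z\to Y$. Let $Z$ be a fair bit, $X=Z$, and $Y=\theta\,(X\oplus Z)$ with $\theta\in\{0,1\}$. Both values of $\theta$ give the same $P$, which satisfies $(X\mid\emptyset)$ and $(Z\mid\emptyset)$, but they give different effects. Observing $Z$ does not help, because no statement covers $X$ and $Z$ together. $\square$

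The next two definitions extend this observation to all diagrams.

**Definition 3 ($\mathbf W$-component).** Let $\mathbf W\subseteq\mathbf V$. Distinct vertices $V,V'$ are *$\mathbf W$-linked* if $V\leftrightarrow V'$ or $Fa(V)\cap Fa(V')\not\subseteq\mathbf W$. The *$\mathbf W$-components* of $\mathbf T$ are its connected components under the links between members of $\mathbf T$.

Each $\mathbf W$-component is a union of $c$-components, and the two notions coincide for $\mathbf W=\mathbf V$. The variable shared by two linked families need not belong to $\mathbf T$.

**Definition 4 (Overlap hedge).** A *$\Phi$-hedge* is a pair $(\mathbf C,\mathbf T)$ in which $\mathbf C$ is a $c$-component of $\mathbf D$, the set $\mathbf T\supseteq\mathbf C$ meets $\mathbf X$, and every $A\in\mathbf T\setminus\mathbf C$ satisfies:

- **(H1)** $A$ has a child in $\mathbf T$.
- **(H2)** For each $(A\mid\mathbf B)\in\Phi$, the vertex $A$ lies in the same $(\mathbf B\cup\{A\})$-component of $\mathbf T$ as $\mathbf C$.

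**Theorem 1 (Hedges prevent identification).** *If a $\Phi$-hedge exists, there are two SCMs on $\mathcal G$ with the same observational distribution, satisfying $\Phi$, whose distributions $P_{\mathbf x}(\mathbf Y)$ are at total variation distance at least $1/4$ for some $\mathbf x$.*

**Example 2.** In the front-door diagram $X\to Z\to Y$, $X\leftrightarrow Y$, take $\Phi=\{(X\mid\emptyset),(Z\mid\emptyset)\}$. Then $(\{Y\},\mathbf V)$ is a $\Phi$-hedge: $X$ is linked to $Y$ by the bi-directed edge, and $Z$ is $\{Z\}$-linked to $X$ because both families contain $X$. Adding $(Z\mid X)$ destroys this hedge. $\square$

## 3 Identification in the absence of hedges

### 3.1 Fixing under overlap

Under strict positivity, identification can be organized as a sequence of *fixing* operations, each removing one vertex (Richardson et al., 2023). We restrict the operation according to $\Phi$.

**Definition 5 (Reachable set).** A vertex $A\in\mathbf T$ is *fixable* from $\mathbf T$ if one of the following holds:

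- **(F1)** $A$ has no child in $\mathbf T$.
- **(F2)** For some $(A\mid\mathbf B)\in\Phi$, the vertex $A$ is the last vertex of its $(\mathbf B\cup\{A\})$-component in $\mathbf T$.

A set is *reachable* if it arises from $\mathbf V$ by successively removing fixable vertices.

Fix an SCM. An *assignment* $\omega$ gives a value to every variable in $\mathbf V\cup\mathbf U$. It *solves* $\mathbf T$ if it satisfies the equations of all vertices of $\mathbf T$. The assignments that solve $\mathbf V$ are exactly those that occur with positive probability without intervention. The *scope* $sc(\mathbf S)$ consists of $Fa(\mathbf S)$ and the exogenous arguments of the equations of $\mathbf S$.

**Theorem 2 (Matching).** *Suppose that $P$ satisfies $\Phi$. Let $\mathbf T$ be reachable and let $\mathbf H$ be a $c$-component of $\mathbf T$. Every assignment that solves $\mathbf T$ agrees on $sc(\mathbf H)$ with some assignment that solves $\mathbf V$.*

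The difficulty is that $(A\mid\mathbf B)$ says nothing about values $\mathbf b$ outside the support of $P$, and interventions can produce such values. The proof restores the equations before $A$, applies the statement, and then restores the equations that this application has broken.

### 3.2 A complete algorithm

Thm. 2 lets us use (1) at points where $P$ vanishes, by moving to a matching point. For $\mathbf H\subseteq\mathbf T$, define
$$m_{\mathbf T,\mathbf H}(\mathbf v)=\prod_{Z\in\mathbf H}r_{\mathbf T}(Z;\mathbf v'),$$
where $\mathbf v'$ is any point with $P(\mathbf v')>0$ that agrees with $\mathbf v$ on $Fa(\mathbf H)$. If there is no such point, set $m_{\mathbf T,\mathbf H}(\mathbf v)=0$. All denominators are positive by (Q1). In each use below, the choice of $\mathbf v'$ does not matter.

**Proposition 1.** *Suppose that $P$ satisfies $\Phi$, that $\mathbf T$ is reachable, and that $A$ is fixable from $\mathbf T$ by (F2). Then at every point,*
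$$Q[\mathbf T\setminus A]=\prod_{\mathbf H}m_{\mathbf T,\mathbf H},\tag{2}$$
*where $\mathbf H$ ranges over the $c$-components of $\mathbf T\setminus A$. Hence (Q3) and (2) compute $Q[\mathbf T]$ from $P$ for every reachable $\mathbf T$.*

**Algorithm 1.** For each $c$-component $\mathbf C$ of $\mathbf D$, start from $\mathbf T=\mathbf V$ and repeat:

1. If some $A\in\mathbf T\setminus\mathbf C$ violates (H1), remove it.
2. Otherwise, if some $A\in\mathbf T\setminus\mathbf C$ violates (H2), remove it.
3. Otherwise, set $\mathbf T_{\mathbf C}=\mathbf T$ and stop.

If some $\mathbf T_{\mathbf C}$ meets $\mathbf X$, return $(\mathbf C,\mathbf T_{\mathbf C})$. Otherwise return the removal sequences and the formula
$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf d\setminus\mathbf y}\ \prod_{\mathbf C}m_{\mathbf T_{\mathbf C},\mathbf C}(\mathbf d,\mathbf x).\tag{3}$$

The following is our main result.

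**Theorem 3 (Completeness).** *The following are equivalent.*

- *(a) The effect of $\mathbf X$ on $\mathbf Y$ is $\Phi$-identifiable.*
- *(b) There is no $\Phi$-hedge.*
- *(c) In every SCM satisfying $\Phi$, for every $\mathbf x$ and every $c$-component $\mathbf C$ of $\mathbf D$, each value of $sc(\mathbf C)$ that has positive probability under $do(\mathbf x)$ also has positive probability without intervention.*

*If these hold, Algorithm 1 returns (3), which is correct for every SCM satisfying $\Phi$. Otherwise it returns a $\Phi$-hedge. For a diagram with $p$ vertices and $e$ edges, it runs in time $O(p^2(|\Phi|+1)(p+e))$.*

By (c), hidden confounding and lack of overlap obstruct identification for the same reason. In some admissible model, the intervention gives a group of confounded mechanisms a joint input that never occurs observationally.

For assumptions on margins, the criterion does not refer to the order.

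**Corollary 1 (Positive margins).** *Assume only that $P(\mathbf w_j)>0$ for all values of given sets $\mathbf W_1,\dots,\mathbf W_k$. The effect is unidentifiable if and only if there are a $c$-component $\mathbf C$ of $\mathbf D$ and a set $\mathbf T\supseteq\mathbf C$ that meets $\mathbf X$, satisfies (H1), and forms a single $\mathbf W_j$-component for every $j$.*

The case $k=1$, $\mathbf W_1=\mathbf V$ is the classical hedge criterion.

**Example 3.** In the napkin diagram $W\to Z\to X\to Y$, $W\leftrightarrow X$, $W\leftrightarrow Y$, take $\Phi=\{(Z\mid W),(X\mid\emptyset)\}$. The algorithm removes $Z$, then $W$, then $X$, and gives
$$P_x(y)=\frac{\sum_wP(w)P(x,y\mid w,z)}{\sum_wP(w)P(x\mid w,z)}.$$
Here $z$ is any value with $P(z,x,y)>0$, the sums run over the support of $W$, and $P_x(y)=0$ if no such $z$ exists. The treatment may even be a deterministic function of $Z$. Sufficient conditions of this kind for the napkin are due to Hwang et al. (2024). $\square$

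**Example 4.** Consider the diagram without bi-directed edges in which
$$Pa(Z_1)=Pa(Z_2)=\{Z_0\},\quad Pa(Z_3)=\{Z_0,Z_1,Z_2\},\quad Pa(X)=\{Z_1,Z_3\},\quad Pa(Y)=\{Z_2,Z_3,X\}.$$
Let $\Phi=\{(Z_3\mid Z_1,Z_2),\,(X\mid Z_0,Z_3)\}$. The only statement about the treatment conditions on an invalid adjustment set, since $X\leftarrow Z_1\to Z_3\leftarrow Z_2\to Y$ is open given $\{Z_0,Z_3\}$.

The effect is nevertheless identifiable. For $\mathbf C=\{Y\}$, the first statement removes $Z_3$, whose component is $\{Z_0,Z_1,Z_2,Z_3\}$. The second then removes $X$, whose component is $\{Z_1,X\}$. For the other $c$-components, step 1 removes $Y$ and $X$.

Both statements are needed. Without the first, $\mathbf T=\{Z_3,X,Y\}$ gives a hedge. Without the second, $\mathbf T=\{X,Y\}$ does. $\square$

## 4 Stability under uniform overlap

Formula (3) depends on the support of $P$, so it is not evident that the effect varies continuously with $P$. Say that $P$ satisfies $\Phi$ *at level* $\eta>0$ if $P(a,\mathbf b)\ge\eta P(\mathbf b)$ for all statements and all values. Other probabilities may still be zero or arbitrarily small.

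**Proposition 2 (Stability dichotomy).** *If there is no $\Phi$-hedge, then for all finite state spaces and all $\eta>0$ there are $L<\infty$ and $\alpha\in(0,1]$ such that any two SCMs satisfying $\Phi$ at level $\eta$ obey*
$$\max_{\mathbf x}\ d_{TV}\big(P_{\mathbf x}(\mathbf Y),P'_{\mathbf x}(\mathbf Y)\big)\le L\,d_{TV}(P,P')^{\alpha}.$$
*Over this class, some estimator from $n$ samples has worst-case expected error $O(n^{-\alpha/2})$. If there is a $\Phi$-hedge, then for some state spaces and some $\eta>0$ no estimator is consistent.*

The exponent cannot always be one. To show this, we change the outcome mechanism only on rarely observed inputs, as Bellot (2026) does to exhibit discontinuity under imperfect overlap.

**Example 5 (Example 4 continued).** Let $0<\epsilon\le1/2$, and define binary variables as follows.

- $Z_0$ is a fair bit.
- If $Z_0=0$, then $Z_1$ is fair and $Z_2=0$. If $Z_0=1$, then $Z_1$ and $Z_2$ are independent Bernoulli$(\epsilon)$.
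- $Z_3=0$ if $(Z_0,Z_1,Z_2)=(1,0,0)$, and $Z_3$ is fair otherwise.
- $X=Z_1$ if $Z_3=1$, and $X$ is fair otherwise.
- $Y=\theta Z_2Z_3X$.

We have $1/6\le P(Z_3=1\mid Z_1=Z_2=0)\le1/2$ and $P(X=1\mid Z_0=Z_3=1)=1/(2-\epsilon)$. In all other strata the relevant conditional is $1/2$, so $\Phi$ holds at level $1/6$. The models with $\theta=0$ and $\theta=1$ have observational distance $\epsilon^2/4$, while their values of $P_{X=1}(Y=1)$ differ by $\epsilon/4$. Hence $\alpha\le1/2$. $\square$

## 5 Choosing assumptions and caveats

Algorithm 1 can also select an assumption. If the effect is identifiable under strict positivity, start from $\mathbf W=\mathbf V$ and discard variables for as long as positivity of $P(\mathbf W)$ suffices. This finds an inclusion-minimal sufficient margin in polynomial time. Finding a smallest one is harder.

**Proposition 3.** *Deciding whether positivity of some margin on at most $k$ variables suffices for identification is NP-complete, even without bi-directed edges.*

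### 5.1 What does the criterion leave out?

First, the statements must respect a common causal order, and each must hold for all values of its variable. Chen and Darwiche (2024a) also allow conditioning on later variables, and Hwang et al. (2024) consider conditions on particular values. We do not prove completeness for those larger languages.

Second, necessity is nonparametric. The models in Thm. 1 have finite state spaces, but their variables need not be binary. Sufficiency holds for all finite state spaces.

Third, an overlap assumption permits zeros but does not assert them. An assumption that certain zeros are present, such as perfect compliance, can identify additional effects.

Finally, the running time in Thm. 3 is that of deciding identifiability and producing the formula. Evaluating (3) takes time polynomial in the size of the table of $P$. The constants in Prop. 2 are not explicit.

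## 6 Conclusion

For overlap assumptions that respect a causal order, one graphical structure accounts for every failure of identification. In its absence, the effect is computed by evaluating each factor at a matching point of the observed support. In its presence, two models satisfy all the assumptions, agree on the data, and disagree on the effect. The classical hedge criterion is the special case of strict positivity.

# Appendix

## A Related Work

The factors $Q[\cdot]$ and identity (1) are due to Tian and Pearl (2002). Shpitser and Pearl (2006) and Huang and Valtorta (2008) proved the resulting algorithm complete. Hedges, and the use of parities of hidden bits to refute identifiability, come from Shpitser and Pearl. Our construction also places bits on links through observed variables, which gives a parity system on a graph of the kind introduced by Tseitin (1968). Its cuts determine which overlap statements hold.

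Kivva et al. (2022) showed that omitting positivity makes identification from multiple distributions unsound, and established completeness with positivity restored. Hwang et al. (2024) track the positivity required by do-calculus and by the decomposition into $Q$-factors. Chen and Darwiche (2024a,b) study identification under positivity and other constraints, including functional dependencies. Bhattacharyya et al. (2021) assume positivity only on the families of the $c$-components that meet the treatment, and obtain learning guarantees. Thm. 3 adds a converse: for any assumption in the class of Def. 1, failure of the algorithm certifies that the effect is not identified.

Schulman and Srivastava (2016) and Gordon et al. (2021) study the sensitivity of identification to small relative errors in $P$. Such errors preserve the support. Prop. 2 concerns total variation errors, which can change it.

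## B Proofs

### B.1 Proofs of statements in Sec. 2

**Thm. 1 restated.** *A $\Phi$-hedge yields two SCMs with the same observational distribution, satisfying $\Phi$, whose effects differ by at least $1/4$ in total variation.*

*Proof.* Let $(\mathbf C,\mathbf T)$ be a $\Phi$-hedge and put $\mathbf R=\mathbf T\setminus\mathbf C$. Since $\mathbf C\subseteq\mathbf D$, the nonempty set $\mathbf T\cap\mathbf X$ lies in $\mathbf R$. All sums of bits are modulo 2.

**Link bits.** Form a multigraph $\Gamma$ on $\mathbf T$. For every pair of distinct vertices $V,V'\in\mathbf T$, not both in $\mathbf C$, include:

- one unlabelled edge if $V\leftrightarrow V'$;
- one edge labelled $Z$ for each $Z\in Fa(V)\cap Fa(V')$.

Each edge $e$ carries a bit $\beta_e$. The bit of an unlabelled edge is a fair exogenous bit shared by its endpoints. The bit of an edge labelled $Z$ is a coordinate of the observed variable $Z$. For $V\in\mathbf T$, put $s_V=\sum_{e\ni V}\beta_e$. Every edge has two endpoints, so
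$$\sum_{V\in\mathbf C}s_V=\sum_{V\in\mathbf R}s_V.\tag{4}$$

For each $V\in\mathbf R$, choose a child in $\mathbf T$, using (H1). The edge labelled $V$ that joins $V$ to this child is the *pivot* of $V$. Every labelled bit that is not a pivot is an independent fair coin, drawn by the mechanism of its label. The mechanism of $V\in\mathbf R$ sets its pivot so that $s_V=0$. This is allowed by $\mathcal G$, since every other bit in $s_V$ is an exogenous argument of $V$, a coin of $V$, or a coordinate of a parent of $V$.

The equations $s_V=0$ determine the pivots from the other bits, in topological order. Hence $\beta$ is uniform on the subspace
$$\Lambda=\{\beta:\ s_V=0\text{ for all }V\in\mathbf R\}.$$

**Signal bits.** Choose a spanning tree of bi-directed edges on $\mathbf C$ and put a new fair exogenous bit on each tree edge. For $V\in\mathbf C$, let $t_V$ be the sum of the tree bits at $V$. The vector $(t_V)_{V\in\mathbf C}$ is uniform on the vectors with sum zero.

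Let every vertex of $\mathbf D\setminus\mathbf Y$ point to one of its children in $\mathbf D$. Following the pointers from any vertex of $\mathbf D$ leads to exactly one vertex of $\mathbf Y$. Let $n_V$, $V\in\mathbf V$, be independent Bernoulli$(1/(4|\mathbf V|))$ bits. For $\theta\in\{0,1\}$, the model $M_\theta$ gives each $V$ one further coordinate,
$$o_V=n_V+\sum_{V'\text{ pointing to }V}o_{V'}+\begin{cases}t_V+\theta s_V,&V\in\mathbf C,\\0,&V\notin\mathbf C.\end{cases}$$
The observed value of $V$ consists of $o_V$ and the link bits labelled $V$. The link bits do not depend on the signal bits or on $\theta$.

**The observational distributions agree.** Without intervention, (4) gives $\sum_{V\in\mathbf C}s_V=0$. Conditionally on $\beta$, the vector $(t_V+\theta s_V)_{V\in\mathbf C}$ is therefore uniform on the vectors with sum zero, for either $\theta$. The signal bits are a fixed function of this vector and the independent noise $n$. So $M_0$ and $M_1$ have the same observational distribution $P$.

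**The assumption holds.** Given $\beta$ and the tree bits, the map $n\mapsto o$ is a bijection of $\{0,1\}^{\mathbf V}$. Every value of $o$ thus has positive conditional probability, and it suffices to check $\Phi$ on the link bits.

Fix $(A\mid\mathbf B)\in\Phi$ and put $\mathbf W=\mathbf B\cup\{A\}$. Let $\Lambda_{\mathbf W}$ be the projection of $\Lambda$ to the edges with labels in $\mathbf W$. We must show that $\Lambda_{\mathbf W}$ is invariant under arbitrary changes of the bits labelled $A$.

Suppose not. Then some linear form vanishes on $\Lambda$, involves only edges with labels in $\mathbf W$, and involves an edge labelled $A$. Every form that vanishes on $\Lambda$ equals $\sum_{V\in\mathbf K}s_V$ for some $\mathbf K\subseteq\mathbf R$. This is the sum of the bits on the edges leaving $\mathbf K$. So every edge leaving $\mathbf K$ has a label in $\mathbf W$, and one of them has label $A$.

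Let $Z$ be the last vertex of $\mathbf K$. Its pivot leads to a later vertex and hence leaves $\mathbf K$. Thus $Z\in\mathbf W$, which gives $Z\preceq A$. The edge labelled $A$ that leaves $\mathbf K$ has an endpoint in $\mathbf K$, and this endpoint is $A$ or a child of $A$. No vertex of $\mathbf K$ follows $A$, so $A\in\mathbf K$.

A $\mathbf W$-link from $\mathbf K$ to $\mathbf T\setminus\mathbf K$ would give a leaving edge that is unlabelled or has a label outside $\mathbf W$. There is no such edge. Hence the $\mathbf W$-component of $A$ lies in $\mathbf K$ and misses $\mathbf C$, contradicting (H2). So $P$ satisfies $\Phi$.

**The effects differ.** Under $do(\mathbf x)$, we still have $s_V=0$ for $V\in\mathbf R\setminus\mathbf X$. By (4),
$$\sigma:=\sum_{V\in\mathbf C}s_V=\sum_{V\in\mathbf T\cap\mathbf X}s_V.$$
Let $X^*$ be the last vertex of $\mathbf T\cap\mathbf X$. Compare two interventions that differ only in the pivot bit of $X^*$, using the same exogenous values. The sum on the right reads only exogenous bits and coordinates of variables up to $X^*$. Among these, only the pivot bit changes. The other endpoint of the pivot follows $X^*$, so it is not in $\mathbf T\cap\mathbf X$, and the pivot enters the sum exactly once.

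The two interventions therefore give opposite values of $\sigma$. Let $\mathbf x$ be one for which $\Pr(\sigma=1)\ge1/2$.

No equation of $\mathbf D$ is replaced by the intervention, and $\sum_{V\in\mathbf C}t_V=0$. Hence
$$\sum_{Y\in\mathbf Y}o_Y=\sum_{V\in\mathbf D}n_V+\theta\sigma.$$
The noise sum is independent of $\sigma$ and equals one with probability $\nu\le1/4$. The probability that the left side equals one thus differs between $M_0$ and $M_1$ by $\Pr(\sigma=1)(1-2\nu)\ge1/4$. $\square$

### B.2 Proofs of statements in Sec. 3

We derive Thm. 2 from a statement suited to induction. For an initial segment $\mathbf L$ of the order $\prec$, let $N(\mathbf T,\mathbf L)$ be the union of the $c$-components of $\mathbf T$ that are not contained in $\mathbf L$. This set contains $\mathbf T\setminus\mathbf L$. It can only grow when $\mathbf T$ grows or $\mathbf L$ shrinks.

**Lemma 1 (Restoring a prefix).** *Suppose that $P$ satisfies $\Phi$. Let $\mathbf T$ be reachable and $\mathbf L$ an initial segment. If $\omega$ solves $\mathbf T\cap\mathbf L$, then some assignment solves $\mathbf L$ and agrees with $\omega$ on $sc(N(\mathbf T,\mathbf L))$.*

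*Proof.* We use induction on $|\mathbf V\setminus\mathbf T|$, for all $\mathbf L$ simultaneously. For $\mathbf T=\mathbf V$, take $\omega$ itself.

Otherwise write $\mathbf T=\mathbf T'\setminus A$, where $\mathbf T'$ is reachable and $A$ is fixable from $\mathbf T'$. Put $\mathbf N=N(\mathbf T,\mathbf L)$. It suffices to find an assignment that solves $\mathbf T'\cap\mathbf L$ and agrees with $\omega$ on $sc(\mathbf N)$. The induction hypothesis for $(\mathbf T',\mathbf L)$ then finishes the proof, because $\mathbf N\subseteq N(\mathbf T',\mathbf L)$.If $A\notin\mathbf L$, then $\omega$ is already such an assignment. Assume $A\in\mathbf L$.

If (F1) holds, then $A\notin sc(\mathbf T)$. Reset $A$ to the value given by its equation. This changes nothing in $sc(\mathbf T)$ and gives the required assignment.

Now suppose that (F2) holds for $(A\mid\mathbf B)$. Let $\mathbf K$ be the $(\mathbf B\cup\{A\})$-component of $A$ in $\mathbf T'$. By Def. 3,
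$$sc(\mathbf K)\cap sc(\mathbf T'\setminus\mathbf K)\subseteq\mathbf B\cup\{A\}.\tag{5}$$
Since $A$ is last in $\mathbf K$, the set $\mathbf K$ is a union of $c$-components of $\mathbf T'$ contained in $\mathbf L$. Consequently $\mathbf N\subseteq\mathbf T'\setminus\mathbf K$.

**Moving $\mathbf B$ into the support.** Let $\mathbf L_A\subseteq\mathbf L$ be the set of vertices strictly before $A$. The assignment $\omega$ solves $\mathbf T'\cap\mathbf L_A=\mathbf T\cap\mathbf L_A$. The induction hypothesis for $(\mathbf T',\mathbf L_A)$ gives an assignment $\omega_1$ that solves $\mathbf L_A$ and agrees with $\omega$ on $sc(N(\mathbf T',\mathbf L_A))$.

The set $N(\mathbf T',\mathbf L_A)$ contains both $\mathbf N$ and $\mathbf T\setminus\mathbf L_A$. So $\omega_1$ agrees with $\omega$ on $sc(\mathbf N)$ and still solves $\mathbf T\cap\mathbf L$. Running the SCM on the exogenous values of $\omega_1$ reproduces $\omega_1$ on the initial segment $\mathbf L_A$, which contains $\mathbf B$. Hence $P(\mathbf B=\omega_1(\mathbf B))>0$.

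**Applying the statement.** By $(A\mid\mathbf B)$, some assignment $\omega_2$ solves $\mathbf V$ and agrees with $\omega_1$ on $\mathbf B\cup\{A\}$. Define $\omega_3$ to equal $\omega_2$ on $sc(\mathbf K)$ and $\omega_1$ elsewhere.

Then $\omega_3$ solves $\mathbf K$. By (5), it equals $\omega_1$ on $sc(\mathbf T'\setminus\mathbf K)$. It therefore also solves $(\mathbf T'\cap\mathbf L)\setminus\mathbf K$, and it agrees with $\omega$ on $sc(\mathbf N)$. This is the required assignment. $\square$

**Thm. 2 restated.** *If $P$ satisfies $\Phi$ and $\mathbf H$ is a $c$-component of a reachable $\mathbf T$, every solution of $\mathbf T$ agrees on $sc(\mathbf H)$ with a solution of $\mathbf V$.*

*Proof.* Let $\omega$ solve $\mathbf T$. Let $Z$ be the last vertex of $\mathbf H$, and let $\mathbf L$ consist of the vertices strictly before $Z$. Then $\mathbf H\subseteq N(\mathbf T,\mathbf L)$. Lemma 1 gives an assignment that solves $\mathbf L$ and agrees with $\omega$ on $sc(\mathbf H)$. In particular it satisfies the equation of $Z$. Recompute the variables after $Z$ from their equations, in order. None of them lies in $sc(\mathbf H)$, and the result solves $\mathbf V$. $\square$

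**Prop. 1 restated.** *If $P$ satisfies $\Phi$ and $A$ is fixable from a reachable $\mathbf T$ by (F2), then (2) holds.*

*Proof.* Put $\mathbf S=\mathbf T\setminus A$, and let $\mathbf K$ be the component of $A$ in (F2). We claim that $r_{\mathbf T}(Z;\mathbf v')=r_{\mathbf S}(Z;\mathbf v')$ whenever $Z\in\mathbf S$ and $P(\mathbf v')>0$.

For $Z\prec A$, the relevant prefixes of $\mathbf T$ and $\mathbf S$ coincide. For $Z\succ A$, all of $\mathbf K$ precedes $Z$. By (Q2), the positive factor $Q[\mathbf K](\mathbf v')$ cancels in the first ratio, and $Q[\mathbf K\setminus A](\mathbf v')$ cancels in the second. Both ratios then equal $r_{\mathbf T\setminus\mathbf K}(Z;\mathbf v')$, which proves the claim.

By (1) and (Q1), it follows that $m_{\mathbf T,\mathbf H}(\mathbf v)=Q[\mathbf H](\mathbf v)$ for each $c$-component $\mathbf H$ of $\mathbf S$, provided that a matching point exists.

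If $Q[\mathbf S](\mathbf v)>0$, then $\mathbf v$ extends to a solution of the reachable set $\mathbf S$. Thm. 2 supplies a matching point for every $\mathbf H$, and (2) follows from (Q2).

If $Q[\mathbf S](\mathbf v)=0$, then $Q[\mathbf H](\mathbf v)=0$ for some $\mathbf H$. A matching point would satisfy $0<P(\mathbf v')\le Q[\mathbf H](\mathbf v')=0$, so none exists. Both sides of (2) are then zero. $\square$

**Thm. 3 restated.** *Conditions (a), (b) and (c) are equivalent, and Algorithm 1 returns a hedge or a correct formula in the stated time.*

*Proof.* **Every removed vertex is fixable.** A removal in step 1 satisfies (F1). Suppose that step 2 removes $A$ because of $(A\mid\mathbf B)$. Let $\mathbf K$ be the $(\mathbf B\cup\{A\})$-component of $A$, which is disjoint from $\mathbf C$, and let $Z$ be its last vertex.

Step 1 did not apply, so $Z$ has a child $Z'\in\mathbf T$. This child follows $Z$ and is therefore outside $\mathbf K$. The vertices $Z$ and $Z'$ are not linked, although both families contain $Z$. Hence $Z\in\mathbf B\cup\{A\}$ and $Z\preceq A$. Since $A\in\mathbf K$, we get $Z=A$, which is (F2).

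Every $\mathbf T_{\mathbf C}$ is thus reachable, and Prop. 1 computes $Q[\mathbf T_{\mathbf C}]$ from $P$.

**If no $\mathbf T_{\mathbf C}$ meets $\mathbf X$, then (a) and (c) hold.** By (H1), every vertex of $\mathbf T_{\mathbf C}$ has a directed path inside $\mathbf T_{\mathbf C}$ to $\mathbf C$. This path avoids $\mathbf X$, so $\mathbf C\subseteq\mathbf T_{\mathbf C}\subseteq\mathbf D$. In particular, $\mathbf C$ is a $c$-component of $\mathbf T_{\mathbf C}$. Every assignment that occurs under $do(\mathbf x)$ solves $\mathbf T_{\mathbf C}$, so Thm. 2 gives (c).

If $Q[\mathbf D](\mathbf v)>0$, then $Q[\mathbf T_{\mathbf C}](\mathbf v)>0$ for every $\mathbf C$. Thm. 2 and (1) give $m_{\mathbf T_{\mathbf C},\mathbf C}(\mathbf v)=Q[\mathbf C](\mathbf v)$. If $Q[\mathbf D](\mathbf v)=0$, then some $Q[\mathbf C](\mathbf v)$ vanishes, and this $\mathbf C$ has no matching point. In both cases,
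$$Q[\mathbf D](\mathbf v)=\prod_{\mathbf C}m_{\mathbf T_{\mathbf C},\mathbf C}(\mathbf v).$$
Now (Q4) gives (3), and hence (a).

**If a hedge exists, then (a) and (c) fail.** Thm. 1 refutes (a). In its proof, $\sigma$ is a function of $sc(\mathbf C)$ that is always zero without intervention and equals one with positive probability under $do(\mathbf x)$. This refutes (c).

**Equivalence and running time.** If some $\mathbf T_{\mathbf C}$ meets $\mathbf X$, then $(\mathbf C,\mathbf T_{\mathbf C})$ is a hedge by the stopping rule, and all three conditions fail. Otherwise (a) and (c) hold, and (b) follows from (a) by Thm. 1.

There are at most $p$ sets $\mathbf C$ and at most $p$ rounds for each. A round checks (H1) and finds one $\mathbf W$-component per statement. To find it, search the graph with one node for each equation of $\mathbf T$ and one for each variable outside $\mathbf W$. Its edges record family membership and the bi-directed edges of $\mathcal G$. This takes time $O(p+e)$, which gives the stated bound. $\square$

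**Corollary 1 restated.** *For positive margins $\mathbf W_1,\dots,\mathbf W_k$, condition (H2) may be replaced by the condition that $\mathbf T$ is a single $\mathbf W_j$-component for every $j$.*

*Proof.* Positivity of a margin $\mathbf W$ is the list of statements $(A\mid\mathbf W_{\prec A})$ for $A\in\mathbf W$. If $\mathbf T$ is a single $\mathbf W$-component, it is a single $\mathbf W'$-component for every $\mathbf W'\subseteq\mathbf W$. So (H2) holds for these statements.

Conversely, suppose that $\mathbf T$ satisfies (H1) and has a $\mathbf W$-component $\mathbf K$ disjoint from $\mathbf C$. The last vertex $A$ of $\mathbf K$ has a child in $\mathbf T\setminus\mathbf K$, so $A\in\mathbf W$. No member of $Fa(\mathbf K)$ follows $A$, and therefore
$$Fa(\mathbf K)\cap Fa(\mathbf T\setminus\mathbf K)\subseteq\mathbf W_{\preceq A}.$$
Thus $A$ violates (H2) for $(A\mid\mathbf W_{\prec A})$. The corollary now follows from Thm. 3. $\square$

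### B.3 Proofs of statements in Sec. 4

We use the Łojasiewicz inequality (Bochnak et al., 1998, Cor. 2.6.7). If $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^N\le c|f|$ for some integer $N\ge1$ and some constant $c$.

**Prop. 2 restated.** *Without a hedge, the effect is Hölder continuous at every overlap level and is estimable at a uniform polynomial rate. With a hedge, consistent estimation is impossible for some state spaces and some level.*

*Proof.* Fix the state spaces and let $\psi$ be the vector of all probabilities $P_{\mathbf x}(\mathbf y)$. We first bound the exogenous domains by the argument of Rosset et al. (2018). Merge the exogenous variables that enter the same set of equations, so that their number is bounded. The pair $(P,\psi)$ is affine in the law of each exogenous variable. Carathéodory's theorem, applied to one variable at a time, reduces each support to a bounded size without changing $(P,\psi)$.

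Only finitely many choices of mechanisms remain. The attainable pairs $(P,\psi)$ therefore form a finite union of polynomial images of products of simplices, which is compact and semialgebraic. So is the subset $\mathcal K$ defined by the inequalities $P(a,\mathbf b)\ge\eta P(\mathbf b)$.

Suppose that there is no hedge. On $\mathcal K\times\mathcal K$, put
$$f=d_{TV}(P,P'),\qquad g=\max_{\mathbf x}d_{TV}\big(P_{\mathbf x}(\mathbf Y),P'_{\mathbf x}(\mathbf Y)\big).$$
By Thm. 3, $g$ vanishes wherever $f$ does. The Łojasiewicz inequality gives the claimed bound with $\alpha=1/N$.

Given the empirical distribution $P_n$, choose $(\hat P,\hat\psi)\in\mathcal K$ to minimize $d_{TV}(\hat P,P_n)$. Then $d_{TV}(\hat P,P)\le2d_{TV}(P_n,P)$, and the right side has expectation at most $\sqrt{\prod_V|\Omega_V|/n}$. By Jensen's inequality, $\hat\psi$ has expected error $O(n^{-\alpha/2})$ uniformly over $\mathcal K$.

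If there is a hedge, the two models of Thm. 1 have finite state spaces, so they satisfy $\Phi$ at some positive level. They produce identically distributed samples and have different effects. No estimator is consistent for both. $\square$

### B.4 Proofs of statements in Sec. 5

**Prop. 3 restated.** *Deciding whether some margin of size at most $k$ suffices for identification is NP-complete.*

*Proof.* Membership in NP follows from Thm. 3. For hardness we reduce from vertex cover.

Given a graph with edge set $E$, create a variable $Z_i$ for each vertex $i$. For each edge $h=\{i,j\}$ with $i<j$, create a treatment $X_h$, an outcome $Y_h$, and the arrows
$$Z_i\to Z_j,\qquad Z_i\to X_h\to Y_h,\qquad Z_j\to Y_h.$$
Fix a margin $\mathbf W$ and apply Corollary 1. All $c$-components are singletons. Only those of the form $\{Y_h\}$ have a treatment among their ancestors, and that treatment is $X_h$. There are three cases.

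- If $X_h\notin\mathbf W$, then $\mathbf T=\{X_h,Y_h\}$ gives a hedge.
- If $Z_i,Z_j\notin\mathbf W$, then $\mathbf T=\{X_h,Z_j,Y_h\}$ gives a hedge. The families of $X_h$ and $Z_j$ share $Z_i$, and those of $Z_j$ and $Y_h$ share $Z_j$.
- Otherwise $\mathbf W$ contains $X_h$ and at least one of $Z_i,Z_j$. If it contains $Z_i$, then $X_h$ has no $\mathbf W$-link. If it contains $Z_j$, then $Y_h$ has none. So there is no hedge for $\{Y_h\}$.

Thus $\mathbf W$ suffices exactly when it contains every treatment and its $Z$-variables form a vertex cover. A sufficient margin of size at most $|E|+\ell$ exists if and only if the graph has a vertex cover of size at most $\ell$. $\square$
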